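\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The Exact, Non-Gaussian Distribution of Single-Level Shifts in Dyson's Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the distribution of the shift of an individual level in the large-$N$ limit of Dyson's stationary Brownian motion on the circle, for every $\beta>0$. For $\beta=1,2,4$ the result also describes a randomly chosen level near the band center of a Gaussian ensemble under an independent Gaussian perturbation. This distribution has been conjectured to be Gaussian at every perturbation strength $x$. We prove that it is Gaussian at no $x>0$: as $k\to\infty$, the logarithm of its characteristic function is asymptotic to $-(9\beta x^4k^4\ln k/32)^{1/3}$. We also find the exact decay rate of its tails and the large-$x$ behavior of all its cumulants.
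\end{abstract}

\maketitle

When a chaotic or disordered quantum system is placed in a variable external field, its energy levels trace out a family of non-crossing random curves $\varepsilon_i(x)$. Let energy be measured in mean level spacings, and let the parameter $x$ be scaled so that the mean square level velocity is one. The statistics of the curves are then expected to depend only on the symmetry index $\beta$~\cite{SA}. The joint law of the spectra at two values of the parameter is modeled by Dyson's Brownian motion~\cite{Dyson}, with $x^2$ in the role of time.

Correlations of the density of states do not record which curve is which. An experiment that follows a single Coulomb blockade peak does, and it calls for the quantities
\begin{equation}
p_q(\omega,x)=\av{\delta\big(\varepsilon_{i+q}(x)-\varepsilon_i(0)-\omega\big)},\qquad
c(x)=\av{\varepsilon_i'(0)\,\varepsilon_i'(x)}.
\end{equation}
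We write $p=p_0$ for the distribution of single-level shifts and $\sigma(x)$ for its variance, so that $c=\frac12\sigma''$. In Dyson's model, $p$ is the law of the displacement of a tagged particle.

For $\beta=2$, Smolyarenko and Simons~\cite{SS} expressed $p$ and $c$ as phase integrals of a Fredholm determinant. They observed that $p$ seems to be exactly Gaussian for all $x$, as conjectured by Vallejos {\em et al.}~\cite{VLM}, and left the proof open. They also left open the treatment of the phase integral and of the other symmetry classes. For the tagged particle at $\beta=2$, Spohn~\cite{Spohn} found the logarithmic growth of the variance, and Osada and Suzuki~\cite{OS} recently proved a central limit theorem at large times. For general $\beta$, large current fluctuations have been studied by hydrodynamic methods~\cite{DKM}, and density correlations at rational $\beta$ are known from expansions in Jack polynomials~\cite{Ha}. None of these works decides the conjecture.

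In this paper we find $p_q$ for every $\beta>0$ and show that the conjecture fails at every $x>0$. Throughout,
\[
\theta=\beta/2,\qquad t=x^2,\qquad \kappa=k/2\pi .
\]
The model consists of levels $X_1\le\dots\le X_N\le X_1+N$, continued by $X_{j+N}=X_j+N$, which obey
\begin{equation}
\label{sde}
dX_j=dB_j+\frac{\pi\theta}{N}\sum_{l=1,\,l\neq j}^{N}\cot\frac{\pi(X_j-X_l)}{N}\,dt,\qquad 1\le j\le N .
\end{equation}
The $B_j$ are independent standard Brownian motions, and the ordered solution exists and is unique for all $\beta>0$~\cite{CL}. The spacings start from their equilibrium law, whose density is proportional to $\prod_{j<l}\sin^\beta[\pi(X_l-X_j)/N]$. We define $p_q(\cdot,x)$ as the limiting law of $X_q(t)-X_0(0)$ as $N\to\infty$, and denote its characteristic function by $\hat p_q(k,x)$. For general $\beta$ we take $c=\frac12\sigma''$ as the definition of $c$.

The answer involves the $z$-measures of Kerov, Borodin and Olshanski~\cite{Kerov,BO}. For a box $\square=(i,j)$ of a Young diagram $\mu$ with transpose $\mu'$, put $u_\square=j-1-\theta(i-1)$ and $H_\square=\mu_i-j+\theta(\mu'_j-i)$. For real $\nu$ one has
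\begin{equation}
\label{z}
z_\nu(\mu)\equiv\prod_{\square\in\mu}\frac{(\nu+u_\square)^2}{(H_\square+1)(H_\square+\theta)},\qquad
\sum_{|\mu|=n}z_\nu(\mu)=\frac{(h)_n}{n!},\qquad h\equiv\frac{\nu^2}{\theta},
\end{equation}
where $(h)_n=h(h+1)\cdots(h+n-1)$. The Thoma simplex is the set of pairs $\xi=(a,b)$ of non-increasing, non-negative sequences with $\sum_i(a_i+b_i)\le1$, in the product topology. A diagram with $n$ boxes gives the point $a_i=(\mu_i-i+\frac12)_+/n$, $b_i=(\mu'_i-i+\frac12)_+/n$. For $\nu\ne0$, the normalized weights (\ref{z}) converge weakly as $n\to\infty$ to a probability measure $M_\nu$ on the simplex~\cite{BO,KOO}. Given $s>0$ and $\xi$, define a measure of total mass $s$ on the real line by
\[
\tau=\sum_i{\rm Leb}_{[0,\,sa_i]}+\frac1\theta\sum_i{\rm Leb}_{[-\theta sb_i,\,0]}+s\Big(1-\sum_i(a_i+b_i)\Big)\delta_0 .
\]
For two such pairs $(s_\pm,\xi_\pm)$, with measures $\tau_\pm$, let
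\begin{align}
\nu&=\kappa-s_++s_-,\qquad\qquad E=2\pi^2\sum_\pm\int(\theta+2u)\,d\tau_\pm(u),\label{E}\\
I&=\exp\left[\sum_\pm(\theta-1\mp2\nu)\int\frac{d\tau_\pm(u)}{\theta+u}
-2\theta\iint\frac{d\tau_+(u)\,d\tau_-(u')}{(\theta+u+u')^2}\right].\label{I}
\end{align}
We set $I=0$ unless $s_\pm b_1(\xi_\pm)<\frac12$ for both signs. Finally, introduce the entire function
\begin{equation}
\label{A}
A(\nu)=\lim_{N\to\infty}A_N(\nu),\qquad
A_N(\nu)=N^{h}\prod_{j=1}^{N-1}\frac{\Gamma(1+\theta j)^2}{\Gamma(1+\theta j+\nu)\,\Gamma(1+\theta j-\nu)},
\end{equation}
and the positive measure
\begin{equation}
\label{m}
d\mm_k=\frac{A(\nu)^2}{4\pi^2\nu^2}\,\frac{(s_+s_-)^{h-1}}{\Gamma(h)^2}\;I\;M_\nu(d\xi_+)\,M_{-\nu}(d\xi_-)\,ds_+\,ds_- .
\end{equation}

\begin{theorem}
\label{T1}
For every $\beta>0$, $x\ge0$ and $q\in\mathbb Z$, the variable $X_q(t)-X_0(0)$ converges in law and with all moments as $N\to\infty$. The limit satisfies
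\begin{align}
\hat p_q(k,x)&=k^2\int e^{2\pi iq\nu-x^2E}\,d\mm_k\qquad(k\neq0),\label{main}\\
c(x)&=2\int E\,(1-2x^2E)\,e^{-x^2E}\,d\mm_0\qquad(x>0).\label{cx}
\end{align}
\end{theorem}

\begin{theorem}
\label{T2}
For every $\beta>0$ and every fixed $x>0$,
\begin{equation}
\label{fourier}
\ln\hat p(k,x)\sim-\left(\frac{9\beta}{32}\,x^4k^4\ln k\right)^{1/3}\qquad(k\to\infty).
\end{equation}
In particular, $p(\cdot,x)$ is a smooth density which is not Gaussian. Its tails satisfy
\begin{equation}
\label{tail}
\lim_{\omega\to\infty}\frac1{\omega^2}\ln\int_\omega^\infty p(\omega',x)\,d\omega'=-\frac1{2x^2}-\frac{\pi^2\beta}{16}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{T3}
Fix $\beta>0$ and $k\in\mathbb R$. As $x\to\infty$,
\begin{equation}
\label{largex}
\hat p(k,x)=(\pi^2\beta x^2)^{-k^2/\pi^2\beta}\left[A(k/2\pi)^2+o(1)\right],\qquad
c(x)\sim-\frac{2}{\pi^2\beta x^2}.
\end{equation}
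The odd cumulants of $p$ vanish. The variance and the cumulants $C_{2m}$ of order $2m\ge4$ satisfy
\begin{equation}
\label{cum}
\sigma(x)=\frac{2\ln(\pi^2\beta x^2)}{\pi^2\beta}+\frac{\gamma_\theta}{\pi^2}+o(1),\qquad
C_{2m}\to(-1)^{m-1}\frac{4\,(2m-1)!}{(2\pi)^{2m}}\sum_{n,j\ge1}\frac1{(n+\theta j)^{2m}},
\end{equation}
where $\gamma_\theta=\lim_{N\to\infty}\big[\sum_{j=1}^{N}\sum_{n\ge1}(n+\theta j)^{-2}-\theta^{-1}\ln N\big]$.
\end{theorem}

The connection with random Hamiltonians is as follows.

\begin{proposition}
\label{P}
Let $\beta\in\{1,2,4\}$ and $\alpha=\pi^2\beta/4N$. Let $H$ and $V$ be independent members of the Gaussian ensemble with eigenvalue density proportional to $\prod_{j<l}|\varepsilon_j-\varepsilon_l|^\beta e^{-\alpha\sum\varepsilon_j^2}$. Let $\varepsilon_i(x)$ be the ordered eigenvalues of $H\cos(\sqrt{2\alpha}\,x)+V\sin(\sqrt{2\alpha}\,x)$, and choose $i$ independently and uniformly in $|i-N/2|\le N^{3/4}$. For fixed $x>0$ and $q$, as $N\to\infty$, the law of $\varepsilon_{i+q}(x)-\varepsilon_i(0)$ tends to $p_q(\cdot,x)$, and $\av{\varepsilon_i'(0)\varepsilon_i'(x)}$ tends to $c(x)$.
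\end{proposition}

We make five comments before giving the proofs. (i) The decay rate in Eq.~(\ref{fourier}) is a minimum:
\begin{equation}
\label{S}
S(k)\equiv\min_{n>0}\left[\frac{tk^2}{2n}+\frac\theta3\,n^2\ln k\right]=\left(\frac{9\beta}{32}\,t^2k^4\ln k\right)^{1/3}.
\end{equation}
Heuristically, a level caught in a dense cluster of $n$ levels diffuses $n$ times more slowly, which gives the first term. The second term is the cost of forming the cluster. (ii) The two terms in Eq.~(\ref{tail}) are the cost of a free Brownian displacement and the cost of opening a gap for the level to cross. (iii) The tails of $p$ are thus of Gaussian order, and for $\beta=2$ the limiting fourth cumulant is only $-3[\zeta(3)-\zeta(4)]/2\pi^4\approx-0.0018$. This may explain why $p$ looks Gaussian in numerical work. (iv) The factor $1/4\sin^2\pi\nu$ in Eq.~(\ref{finite}) below is the factor $1/z_+z_-$ of Ref.~\cite{SS}, at the phase $\phi=\pi+2\pi\nu$. The idea of tracking a label by a phase comes from there. Here the phase is fixed by momentum conservation, and the remaining weights are positive. (v) Apart from the omitted factor $j=0$, the product (\ref{A}) is the Morris integral which gives the amplitude of a Fisher--Hartwig jump at general $\beta$~\cite{FF}.

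In what follows, $C$ and $c_0$ denote positive constants which may depend on $\beta$ and on other parameters held fixed. Two elementary bounds are used repeatedly. First, the spacings in Eq.~(\ref{sde}) form a reversible process, and the center of mass is an independent Brownian motion. Subtracting the backward equation from the forward one removes the drift~\cite{LZ}:
\begin{equation}
\label{LZ}
X_j(t')-X_j(0)=\tfrac12\big[B_j(t')+\tilde B_j(t-t')-\tilde B_j(t)\big],\qquad0\le t'\le t .
\end{equation}
Here $\tilde B$ is a standard $N$-dimensional Brownian motion independent of the spacings at time $t$. By the Cauchy--Schwarz inequality, the mean $\bar X$ of $m\le N$ consecutive levels obeys
\begin{equation}
\label{subg}
\big\langle e^{y[\bar X(t)-\bar X(0)]}\big\rangle\le e^{y^2t/2m}\qquad(y\in\mathbb R).
\end{equation}
Second, the law of the spacings is log-concave. By Borell's lemma, every affine function $Y$ of the spacings obeys
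\begin{equation}
\label{borell}
\av{\exp\big(c_0|Y|/\av{|Y|}\big)}\le2
\end{equation}
with a universal $c_0$. Since $\av{|X_q-X_0|}=|q|$, the variable $X_q(t)-X_0(0)$ has an exponential moment bounded in $N$. Convergence of its characteristic function therefore implies convergence of its moments.

We begin the proof of Theorem~\ref{T1} at finite $N$. Call $\lambda\in\mathbb R^N$ a signature if all the differences $\lambda_i-\lambda_{i+1}$ are non-negative integers, and put
\[
\rho_i=\frac\theta2(N+1-2i),\qquad l_i=\lambda_i+\rho_i,\qquad
k_\lambda=\frac{2\pi}N\sum_i\lambda_i,\qquad E_\lambda=\frac{2\pi^2}{N^2}\sum_i(l_i^2-\rho_i^2).
\]
Let $\Psi_\lambda(X)$ be $e^{2\pi i\lambda_N\sum_jX_j/N}$ times the Jack polynomial with index $(\lambda_i-\lambda_N)_i$ and parameter $1/\theta$ in the variables $e^{2\pi iX_j/N}$, normalized by $\Psi_\lambda(0)=1$. We use the following standard facts~\cite{Mac,For}. The function $\Psi_\lambda$ is an eigenfunction of the generator of Eq.~(\ref{sde}), with eigenvalue $-E_\lambda$. Consider the functions which are multiplied by $e^{iky}$ when all levels are translated by $y$, with the scalar product given by the law of the spacings. The $\Psi_\lambda$ with $k_\lambda=k$ form an orthogonal basis of this space. If $\av{\cdot}_{\rm C}$ is the average over the circular ensemble on $0<X_1<\dots<X_N<N$, then
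\begin{equation}
\label{D}
D(\lambda)\equiv\frac1{\av{|\Psi_\lambda|^2}_{\rm C}}=\prod_{i<j}\frac{w(l_i-l_j)}{w(\rho_i-\rho_j)},\qquad
w(y)=\frac{y\,\Gamma(y+\theta)}{\Gamma(y+1-\theta)} .
\end{equation}
Lastly, the trigonometric form of Kadell's integral~\cite{Kadell,For} gives
\begin{equation}
\label{W}
W_N(\lambda)\equiv D(\lambda)\,|\!\av{\Psi_\lambda}_{\rm C}\!|^2
=D(\lambda)\prod_{i=1}^N\left[\frac{\Gamma(1+\rho_1-\rho_i)\,\Gamma(1+\rho_1+\rho_i)}{\Gamma(1+\rho_1-l_i)\,\Gamma(1+\rho_1+l_i)}\right]^2 .
\end{equation}

To expand $e^{ikX_0}$ in this basis, let $k=k_\lambda\ne0$ and let $\nu$ be any entry of $\lambda$. The relabeling $X_j\to X_{j+1}$ preserves the law of the spacings and multiplies $\Psi_\lambda$ by $e^{2\pi i\nu}$. The circular ensemble is obtained from the law of the spacings by integrating over the translations which put the origin between $X_0$ and $X_1$. Hence
\[
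\av{\Psi_\lambda}_{\rm C}=\av{\Psi_\lambda\int_{-X_1}^{-X_0}e^{iky}\,dy}
=\frac{1-e^{-2\pi i\nu}}{ik}\av{e^{-ikX_0}\Psi_\lambda}.
\]
Also $\av{|\Psi_\lambda|^2}_{\rm C}=\av{(X_1-X_0)|\Psi_\lambda|^2}=\av{|\Psi_\lambda|^2}$, as one sees by averaging over the $N$ relabelings. The eigenfunction expansion is therefore
\begin{equation}
\label{finite}
\big\langle e^{ik[X_q(t)-X_0(0)]}\big\rangle=k^2\sum_{k_\lambda=k}\mm^N_k(\lambda)\,e^{2\pi iq\nu-tE_\lambda},\qquad
\mm_k^N(\lambda)=\frac{W_N(\lambda)}{4\sin^2\pi\nu},
\end{equation}
where integer $\nu$ is covered by continuity. Taking $q=0$ and $t\to0$, and using Eq.~(\ref{subg}), we find
\begin{equation}
\label{sumrule}
k^2\sum_\lambda\mm_k^N(\lambda)=1,\qquad\sum_\lambda E_\lambda\,\mm_k^N(\lambda)\le\tfrac12 .
\end{equation}

To take the limit, choose $\nu$ to be the middle entry, $\nu=\lambda_{\lfloor N/2\rfloor+1}$, and write $\lambda_i=\nu+\mu^+_i-\mu^-_{N+1-i}$. The diagrams $\mu^+$ and $\mu^-$ are arbitrary, except that they have at most $\lfloor N/2\rfloor$ and $\lceil N/2\rceil-1$ rows respectively. Put $n_\pm=|\mu^\pm|$, $s_\pm=n_\pm/N$, $s=s_++s_-$ and $L=1+\theta(N-1)$. The condition $k_\lambda=k$ becomes $\nu=\kappa-s_++s_-$, and
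\begin{equation}
\label{EN}
E_\lambda=\frac{2\pi^2}{N^2}\Big[N\nu^2+2\nu(n_+-n_-)+\sum_\pm\sum_{\square\in\mu^\pm}(L+2u_\square)\Big]\ \ge\ \pi^2\theta s .
\end{equation}
For the inequality, use $\sum(l_i^2-\rho_i^2)\ge2\sum\rho_i\lambda_i$, and note that a column of length $m\le N/2$ contributes $\theta m(N-m)$ to the right-hand side.

The weight factorizes as
\begin{align}
\mm^N_k(\lambda)&=\frac{A_N(\nu)^2}{4\pi^2\nu^2}\,N^{-2h}\,z_\nu(\mu^+)\,z_{-\nu}(\mu^-)\,I_N,\label{factor}\\
I_N&=\prod_\pm\prod_{\square\in\mu^\pm}\frac{(\theta N+u_\square)(L+u_\square)}{(L\pm\nu+u_\square)^2}
\prod_{\square\in\mu^+,\ \square'\in\mu^-}g(L+u_\square+u_{\square'}),\nonumber
\end{align}
where
\[
g(y)=\frac{w(y+1)w(y-1)}{w(y)^2}=1-\frac{2\theta y^2-\theta^2}{y^2[y^2-(1-\theta)^2]} .
\]
Indeed, for empty diagrams Eq.~(\ref{W}) equals $(\sin\pi\nu/\pi\nu)^2N^{-2h}A_N^2$. A box added to $\mu^\pm$ multiplies the product of gamma functions in Eq.~(\ref{W}) by $(\pm\nu+u_\square)^2/(L\pm\nu+u_\square)^2$. If only one diagram is present, $D$ has the hook form $\prod_\square(\theta N+u_\square)(L+u_\square)/[(H_\square+1)(H_\square+\theta)]$~\cite{Mac}. If both are present, the factors of Eq.~(\ref{D}) with one row from each diagram give a correction, which telescopes into the product of the $g$'s.

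By Eqs.~(\ref{sumrule}) and (\ref{EN}), the region $s>R$ has $\mm_k^N$-mass at most $C/R$. We may thus work in $s\le R$, $|k|\le R$. There $I_N\le C$, because each single-box factor is $1+O(1/N)$ and $0<g<1$ at all the arguments which occur. Suppose that $s_\pm$ and the shapes of $\mu^\pm$ converge, with $s_\pm b_1(\xi_\pm)<\frac12$ in the limit. Then $N^{-1}\sum_\square\delta_{u_\square/N}\to\tau_\pm$ weakly, since boxes outside the first $m$ rows and columns have $u_\square=O(N/m)$. It follows that $E_\lambda\to E$ and $I_N\to I$. If $s_\pm b_1(\xi_\pm)>\frac12$ in the limit, the diagrams are eventually excluded. The case of equality has measure zero, because at fixed $\nu$ it has positive probability for only countably many $s_\pm$.

Small $\nu$ needs a separate bound:
\begin{equation}
\label{strip}
\sum_{s\le R,\ |\nu|\le\delta}s\,\mm^N_k(\lambda)\le C(\delta+1/N),
\end{equation}
with $C$ independent of $\delta$ and of $|k|\le R$. To see this, suppose that $n_+\ge\max(n_-,1)$, the other case being symmetric. Since $(h)_n/n!\le Chn^{h-1}$, we have $sN^{-h}(h)_{n_+}/n_+!\le C\nu^2/N$. At fixed $\nu$, the sum of $N^{-h}(h)_{n_-}/n_-!$ over $n_-\le RN$ is bounded. There are $O(\delta N+1)$ values of $\nu$, which gives Eq.~(\ref{strip}). For $k\neq0$ and $|\nu|\le\delta<|\kappa|/2$ we have $s\ge|\kappa|/2$, so this strip is negligible as $\delta\to0$.

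For $|\nu|>\delta$, the terms with $n_+n_-=0$ vanish in the limit. The others form a Riemann sum in $s_\pm$, dominated by $C(s_+s_-)^{h_0-1}$ with $h_0=\min(1,\delta^2/\theta)$. The convergence of the normalized $z_\nu$ to $M_\nu$ is locally uniform in $\nu$, and $M_\nu$ is weakly continuous in $\nu$. The reason is that the Jack functions span a dense set of continuous functions on the simplex, their $M_\nu$-integrals are rational in $\nu$, and their averages at size $n$ differ from these integrals by $O(n^{-1/2})$ uniformly in $\nu$~\cite{KOO,BO}. Dominated convergence now gives Eq.~(\ref{main}). In particular, $k^2\mm_k$ is a probability measure.

The bounds $\int E\,d\mm_k\le\frac12$ and (\ref{strip}) pass to the limit, and then to $k=0$, by Fatou's lemma. Since $1-e^{-tE}\le Cs$ on $s\le R$, the same division into regions shows that $\int(1-e^{-tE})\,d\mm_k$ is continuous at $k=0$. This integral equals $[1-\hat p(k,x)]/k^2$, so
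\begin{equation}
\label{sigma}
\sigma(x)=2\int\big(1-e^{-x^2E}\big)\,d\mm_0 .
\end{equation}
Two differentiations give Eq.~(\ref{cx}), and Theorem~\ref{T1} is proved.

We turn to the lower bound on $\hat p$ in Eq.~(\ref{fourier}), which alone refutes the conjecture. For $q=0$ the integrand in Eq.~(\ref{main}) is positive, so we may keep any part of the domain. We keep the shapes which consist of $n$ nearly equal rows.

\begin{lemma}
\label{L}
Fix $\theta>0$ and $0<\delta<1$. If $n\ge2$ and $\tilde\nu=\nu-\theta n$ lies in a fixed compact subset of $(0,\infty)$, then
\[
M_\nu\big(a_1\le(1+\delta)/n,\ \ a_1+\dots+a_n\ge1-n^{-3}\big)\ge e^{-Cn^2}.
\]
\end{lemma}

To prove the lemma, let $\mu$ consist of a row of length $m$ on top of a diagram $\tilde\mu$. From Eq.~(\ref{z}),
\[
\frac{z_\nu(\mu)}{z_{\nu-\theta}(\tilde\mu)}=\frac{(\nu)_m^2}{m!\,(\theta)_m}
\prod_{\square\in\tilde\mu}\frac{(m-u_\square)(m-1+\theta-u_\square)}{(m+\theta-u_\square)(m-1+2\theta-u_\square)} .
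\]
Apply this $n$ times to diagrams whose first $n$ rows have lengths $Ny_i$, with $y_i-n-\delta(n-i)\in[0,\delta/2]$, and whose remaining part has at most $N/n$ boxes. As $N\to\infty$, the lower limit of their total weight $N^{-h}\sum z_\nu$ is at least
\[
c_0\,n^{-\tilde\nu^2/\theta}\prod_{i=1}^n\frac{\Gamma(\theta)}{\Gamma(\tilde\nu+\theta i)^2}
\int\prod_{i<j}(y_i-y_j)^{2\theta}\prod_iy_i^{2\tilde\nu+\theta-1}\,dy_i .
\]
Here we summed over the remaining part by Eq.~(\ref{z}), and bounded its interaction with the long rows below by a constant. The product of the differences and the product $\prod_i\Gamma(\tilde\nu+\theta i)^2$ are both $n^{\theta n^2}e^{O(n^2)}$, so the weight is at least $e^{-Cn^2}$. For large $N$ these diagrams belong to the closed set in the lemma, and they have between $n^2N$ and $3n^2N$ boxes. The weight of all diagrams with at most $3n^2N$ boxes tends to $(3n^2)^h/\Gamma(1+h)\le e^{Cn^2}$. The lemma follows from the weak convergence to $M_\nu$.

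Now let $n$ be the integer part of the minimizer $(3tk^2/4\theta\ln k)^{1/3}$ in Eq.~(\ref{S}). Restrict Eq.~(\ref{main}) to
\[
\theta n+1\le\nu\le\theta n+2,\qquad\theta n/16\le s_-\le\theta n/8 ,
\]
so that $s_+=\kappa+O(n)$ and $h=\theta n^2+O(n)$. Take $\xi_+$ in the set of Lemma~\ref{L}. Then the part of $\tau_+$ which does not come from the first $n$ rows has mass at most $s_+n^{-3}=o(1)$, and in particular $s_+b_1(\xi_+)=o(1)$. Transposition of diagrams turns $M_{-\nu}$ into the measure $M_{\nu/\theta}$ with parameter $1/\theta$. Apply the lemma to that measure, with $\lfloor\nu\rfloor-1$ rows. It shows that $s_-b_1(\xi_-)\le\frac14$ with probability at least $e^{-Cn^2}$. On this set of shapes,
\[
E\le[1+\delta+o(1)]\frac{k^2}{2n}+Cn^2,\qquad
\int\frac{d\tau_+}{\theta+u}\le n\ln\frac kn+Cn,\qquad
\iint\frac{d\tau_+\,d\tau_-}{(\theta+u+u')^2}\le Cn^2 .
\]
The term of Eq.~(\ref{I}) which is linear in $\tau_-$ alone is positive. Hence $\ln I\ge-2h\ln(k/n)-Cn^2$.

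It remains to estimate $A(\nu)$. For $j>3n$, the logarithm of the $j$th factor in Eq.~(\ref{A}) is $-h/j+O(n^2/j^2+n^4/j^3)$. For $j\le3n$, the Stirling and reflection formulas bound the modulus of that factor below by $e^{-Cn}|\sin\pi(\nu-\theta j)|$. The mean of $-\sum_{j\le3n}\ln|\sin\pi(\nu-\theta j)|$ over our unit interval of $\nu$ is $3n\ln2$. Thus $\ln|A(\nu)|\ge h\ln n-Cn^2$ on at least half of the interval. Collecting the factors of Eq.~(\ref{m}), we obtain
\[
\ln\hat p(k,x)\ge2h\ln n+h\ln(kn)-4h\ln n-2h\ln\frac kn-[1+\delta+o(1)]\frac{tk^2}{2n}-Cn^2 .
\]
The first four terms add up to $-h\ln(k/n)\sim-\frac\theta3n^2\ln k$. Since $\delta$ is arbitrary, $\ln\hat p\ge-[1+o(1)]S(k)$.

For the matching upper bound, we reduce the number of levels from $N$ to $K=\lceil k\rceil$, where crude Coulomb gas estimates suffice. Write $\Phi_\lambda(y)=\Psi_\lambda(-iNy)$ for a signature of length $N$. The branching rule for Jack polynomials~\cite{Mac} defines a Markov kernel $\Lambda$ from signatures of length $N\ge K$ to those of length $K$:
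\begin{equation}
\label{branch}
\Phi_\lambda(y_1,\dots,y_K,0,\dots,0)=\sum_{\tilde\lambda}\Lambda(\lambda,\tilde\lambda)\,\Phi_{\tilde\lambda}(y_1,\dots,y_K).
\end{equation}
It preserves the class of the entries modulo one. On signatures with entries in $\nu+\mathbb Z$, the weight $W_N$ is the $zw$-measure with Jack parameter $\theta$ and $z=z'=-\nu$, $w=w'=\nu$. Olshanski~\cite{Olsh} proved that these measures are coherent, that is,
\[
\sum_\lambda W_N(\lambda)\,\Lambda(\lambda,\tilde\lambda)=W_K(\tilde\lambda).
\]
At fixed differences $\lambda_i-\lambda_{i+1}$ we have $dk_\lambda=2\pi\,d\nu$, whatever the length of $\lambda$. Hence $\Lambda$ also carries the measure $\mathsf M_N=\int dk'\,\mm^N_{k'}$ to $\mathsf M_K$.

Symmetry, translation covariance and the eigenvalue equation at $y=0$ give
\[
\Phi_\lambda=1+k_\lambda\sum_jy_j+\frac{k_\lambda^2}2\Big(\sum_jy_j\Big)^2+Q_\lambda\sum_j(y_j-\bar y)^2+O(|y|^3),\qquad
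Q_\lambda=\frac{N^2(E_\lambda-k_\lambda^2/2N)}{(N-1)(1+\theta N)}\ge0,
\]
where $\bar y$ is the mean of the $y_j$. Compare coefficients in Eq.~(\ref{branch}). Under $\Lambda(\lambda,\cdot)$, the variable $Q_{\tilde\lambda}$ has mean $Q_\lambda$, while $k_{\tilde\lambda}$ has mean $k_\lambda$ and variance $2Q_\lambda(1/K-1/N)$. Fix $0<\delta<\frac18$, let $k$ be large, and let $k^{5/4}\le\mathcal E\le k^{3/2}$. Markov's inequality for $Q_{\tilde\lambda}$ and Chebyshev's inequality for $k_{\tilde\lambda}$ yield
\begin{equation}
\label{reduce}
\mathsf M_N\big(|k_\lambda-k|\le1,\ E_\lambda\le\mathcal E\big)\le\frac2\delta\,
\mathsf M_K\big(|k_\lambda-k|\le\sqrt k,\ E_\lambda\le(1+2\delta)\mathcal E\big).
\end{equation}

Consider a signature of length $K$ in the set on the right. It has $|l_i|\le K^2$, so there are only $e^{O(k\ln k)}$ possibilities for its differences. Spread a unit charge uniformly over each of the non-overlapping intervals $[l_i-\theta/2,l_i+\theta/2]$. Call the resulting measure $\eta$, let $\eta_0$ be the measure obtained for $\lambda=0$, and put
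\[
J=-\iint\ln|y-y'|\,d(\eta-\eta_0)(y)\,d(\eta-\eta_0)(y').
\]
We have $\ln w(y)=2\theta\ln y+O(1/y)$ for $y\ge\theta$. For $|l|\le K^2$, the Stirling and reflection formulas give
\[
\ln|\Gamma(1+\rho_1-l)\,\Gamma(1+\rho_1+l)|\ge\theta\int\ln|l-y|\,d\eta_0(y)-C\ln K .
\]
This is an equality up to $O(\ln K)$ when $|l|\le\rho_1$. For $l=l_1$ one may add $-\ln|\sin\pi\nu|$ on the right, because $l_1-\rho_1=\lambda_1>1$. Inserting these estimates in Eqs.~(\ref{D}) and (\ref{W}), we get
\begin{equation}
\label{coulomb}
W_K(\lambda)/\sin^2\pi\nu\le\exp(-\theta J+Ck\ln k).
\end{equation}

To bound $J$ from below, divide all lengths by $K$. This leaves $J$ unchanged, since $\eta-\eta_0$ has total charge zero. Now $\eta_0$ is supported in $|y|\le\theta/2$, and
\[
\int y\,d(\eta-\eta_0)=\frac{k_\lambda}{2\pi},\qquad\int y^2\,d(\eta-\eta_0)=\frac{E_\lambda}{2\pi^2}.
\]
For a compactly supported Lipschitz function $f$ on the plane, the Cauchy--Schwarz inequality gives $|\int f\,d(\eta-\eta_0)|^2\le(J/2\pi)\int|\nabla f|^2$. Let $f$ decrease logarithmically from $1$ to $0$ between the radii $\theta/2$ and $R$. Then
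\begin{equation}
\label{cap}
\eta(|y|\ge R)^2\le J/\ln(2R/\theta)\qquad(R>\theta/2).
\end{equation}
Suppose that $J\le k^{4/3}\ln k$, and take $R=k^{1/3-\delta}$. Split the two moments by a fixed smooth cutoff equal to one on $|y|\le\theta$. The inner parts are $O(\sqrt J)$. By Eq.~(\ref{cap}) at radius $\theta$, the region $\theta\le|y|\le R$ contributes $O(R\sqrt J)=o(k)$ to the first moment. Therefore
\[
\int_{|y|\ge R}|y|\,d\eta\ge[1-o(1)]\frac k{2\pi},\qquad
\int_{|y|\ge R}y^2\,d\eta\le[1+2\delta+o(1)]\frac{\mathcal E}{2\pi^2}.
\]
By Cauchy--Schwarz, $\eta(|y|\ge R)\ge k^2/\{2[1+2\delta+o(1)]\mathcal E\}$. With Eq.~(\ref{cap}), we conclude that in all cases
\begin{equation}
\label{J}
J\ge\min\left\{(1-8\delta)\Big(\frac{k^2}{2\mathcal E}\Big)^2\frac{\ln k}3,\ \ k^{4/3}\ln k\right\}.
\end{equation}

Combine Eqs.~(\ref{reduce}), (\ref{coulomb}) and (\ref{J}), and integrate against $te^{-t\mathcal E}d\mathcal E$. The range $\mathcal E<k^{5/4}$ is covered by monotonicity in $\mathcal E$, and the range $\mathcal E>k^{3/2}$ is negligible by Eq.~(\ref{sumrule}). With $n=k^2/2\mathcal E$ we recover the minimization (\ref{S}). Letting $N\to\infty$, and recalling that $\delta$ is arbitrary, we obtain
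\[
\int_{k-1}^{k+1}\hat p(k',x)\,dk'\le e^{-[1-o(1)]S(k)} .
\]
The function $\hat p$ is non-negative, and each of its derivatives is bounded on $\mathbb R$. By the Gagliardo--Nirenberg inequality on $[k-1,k+1]$, for every fixed $m$ the value $\hat p(k,x)$ is at most a constant times this integral raised to the power $m/(m+1)$. This proves Eq.~(\ref{fourier}).

We next prove the tail estimate (\ref{tail}). In this argument $N\to\infty$ is taken before $\omega\to\infty$. The circular ensemble converges to the ${\rm Sine}_\beta$ process~\cite{KS}. For that process at unit density, and any fixed $m\ge1$, the probability $F_m(\omega)$ of fewer than $m$ points in an interval of length $\omega$ is $\exp\{-[\pi^2\beta/16+o(1)]\omega^2\}$. The lower bound is in Ref.~\cite{VV}, and the upper bound follows from the large deviation principle of Ref.~\cite{HV}. Counting the levels in a unit interval gives $\PP(X_m-X_0\ge\omega+1)\le mF_m(\omega)$. The identity $F_1(\omega)=\av{(X_1-X_0-\omega)_+}$ gives $F_1(\omega)\le\omega\,\PP(X_1-X_0\ge\omega)+F_1(2\omega)$. Hence
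\begin{equation}
\label{gap}
\PP(X_m-X_0\ge\omega)=\exp\{-[\pi^2\beta/16+o(1)]\omega^2\}.
\end{equation}
Fix a small $\delta>0$. By Eq.~(\ref{subg}), the mean of $m+1$ consecutive levels is displaced by more than $\delta\omega$ with probability at most $2e^{-m\delta^2\omega^2/2t}$. Choose $m\ge1/\delta$ so large that this is negligible compared with all the probabilities below. We may then assume that the means of $X_0,\dots,X_m$ and of $X_{-m},\dots,X_0$ are displaced by at most $\delta\omega$.

Suppose that $X_0(t)-X_0(0)\ge\omega$. The ordering of the levels forces $X_m-X_0\ge(1-\delta)\omega$ at time $0$, and $X_0-X_{-m}\ge(1-\delta)\omega$ at time $t$. The first event is independent of $B_0$, and the second of $\tilde B_0$. By Eq.~(\ref{LZ}) and Cauchy--Schwarz, the probability of all three events is at most
\[
e^{-y\omega+y^2t/2}\;\PP\big(X_m-X_0\ge(1-\delta)\omega\big)
\]
for every $y>0$. Taking $y=\omega/t$ gives the upper bound in Eq.~(\ref{tail}).

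For the lower bound, suppose that initially $X_1-X_0\ge\omega$ and $X_m-X_0\le(1+\delta/\sqrt m)\omega$. By Eq.~(\ref{gap}) this has probability $\exp\{-[\pi^2\beta/16+o(1)]\omega^2\}$. Let $\bar X$ be the mean of $X_0,\dots,X_m$, and let $U=\sum_{j=0}^m(X_j-\bar X)^2$. Initially $U\le(1+\delta^2)\omega^2$ and $\bar X-X_0\ge(1-\delta)\omega$. The force exerted by the other levels is a decreasing function of position inside the block, so its contribution to the drift of $U$ is non-positive. Each pair within the block contributes at most $2\theta$. By the comparison theorem for one-dimensional diffusions, $U$ is dominated by a squared Bessel process of dimension $m+\theta m(m+1)$. Thus $U(t)\le1$ with conditional probability at least $\exp[-(1+\delta^2)\omega^2/2t-C\omega]$. In that case
\[
X_0(t)\ge\bar X(t)-1\ge X_0(0)+(1-2\delta)\omega-1 .
\]
Letting $\delta\to0$ completes the proof of Theorem~\ref{T2}.

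For Theorem~\ref{T3}, put $v=2\pi^2\theta t$ and $s_0=(\ln t)^2/t$. Since $E\ge\pi^2\theta s$, the region $s>s_0$ contributes less than any power of $1/t$ to Eqs.~(\ref{main}) and (\ref{cx}). For $s\le s_0$ we have, uniformly in the shapes,
\[
I=1+O(s_0),\qquad tE=vs+O(ts_0^2),\qquad h=\kappa^2/\theta+O(s_0).
\]
Bound $(s_+s_-)^{h-1}$ on both sides by replacing $h$ with $\kappa^2/\theta\pm Cs_0$. The integrals over $s_\pm$ then become gamma integrals, and we find
\begin{equation}
\label{unif}
f_t(k)\equiv v^{2\kappa^2/\theta}\,\hat p(k,x)-A(\kappa)^2=O(t^{-1/2})
\end{equation}
uniformly for real $k$ with $1/\ln t\le|k|\le R$, for any fixed $R$. This is the first statement in Eq.~(\ref{largex}).

For $k=0$, consider the half $s_+>s_-$ of the region $s\le s_0$, and write $y=s_+-s_-$, so that $h=y^2/\theta$. The density of $\mm_0$ in these variables is
\[
\frac{1+o(1)}{4\pi^2\theta}\;\frac{hs_-^{h-1}\,ds_-\,dy}{y+s_-}.
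\]
The measure $hs_-^{h-1}ds_-$ has mass at most one on this region. At fixed $ty$ it tends to a unit mass at $ts_-=0$. Dominated convergence, with the equal contribution of the other half, gives
\[
\int E^je^{-tE}\,d\mm_0\sim\frac1{2\pi^2\theta\,t^{j}}\qquad(j=1,2).
\]
This proves the asymptotics of $c(x)$. With Eq.~(\ref{sigma}) it also gives $\sigma(x)=O(\ln t)$.

For the cumulants, we extend Eq.~(\ref{unif}) to complex $k$. For $q\ge1$ we have $1-\cos[2\pi q(s_+-s_-)]\le C(1-e^{-qE})$. By Eq.~(\ref{main}),
\[
1-{\rm Re}\,e^{-ikq}\hat p_q(k,0)\le C\,[1-\hat p(k,\sqrt q)] .
\]
Letting $k\to0$ shows that
\begin{equation}
\label{rigid}
\lim_{N\to\infty}{\rm Var}(X_q-X_0)\le C\ln(q+1).
\end{equation}
Let $\bar X$ be the mean of $X_1,\dots,X_{\lceil t\rceil}$, and let $Y$ be $X_0-\bar X$ minus its average. The shift of $X_0$ is the shift of $\bar X$ plus $Y(t)-Y(0)$. Equations~(\ref{subg}), (\ref{borell}) and (\ref{rigid}), with H\"older's inequality, show that $\int e^{r|\omega|}p(\omega,x)\,d\omega\le C$ for $r=c_0/\sqrt{\ln t}$. Hence $f_t$ is analytic and uniformly bounded in the disk $|k|<r$. It is $O(t^{-1/2})$ on the segment $[r/4,r/2]$. By the two-constants theorem it is $O(t^{-c_0})$ in $|k|\le r/8$, so each of its Taylor coefficients at the origin tends to zero. Finally, the product formula for the gamma function turns Eq.~(\ref{A}) into
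\[
\ln A(\nu)=-\gamma_\theta\nu^2-\sum_{m\ge2}\frac{\nu^{2m}}m\sum_{n,j\ge1}(n+\theta j)^{-2m},
\]
and Eq.~(\ref{cum}) follows. The odd cumulants vanish because $\hat p$ is real. This proves Theorem~\ref{T3}.

It remains to prove Proposition~\ref{P}. The spectra at $0$ and $x$ have the law, at times $0$ and $t_N$, of the stationary solution of
\[
dX'_j=dB_j+\Big[\theta\sum_{l\ne j}\frac1{X'_j-X'_l}-\alpha X'_j\Big]dt ,
\]
where $e^{-\alpha t_N}=\cos(\sqrt{2\alpha}\,x)$~\cite{Dyson}. Thus $t_N\to t$. This process is reversible, so Eqs.~(\ref{LZ}) and (\ref{subg}) hold for it, and we may replace $t_N$ by $t$. Relabel the levels so that the random index $i$ becomes $0$.

We use the classical description of the bulk at $\beta=1,2,4$~\cite{Mehta,For}. The scaled correlation functions of the Gaussian and circular ensembles have the same limits and are uniformly bounded in the bulk, and the two-point functions vanish at least linearly at coinciding points. Consequently the spacings of $X$ and $X'$ near the label $0$ have the same limiting law. Moreover, for fixed $j$ and large $N$, both systems satisfy
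\begin{equation}
\label{close}
\PP\big(|X_{j+d}-X_j|\le y\big)\le Cy^2/d^2\qquad(d\ne0).
\end{equation}
For $X'$ the event is intersected with $|X'_j|\le2N^{3/4}$, a condition whose probability tends to one. The bound follows from the two-point function when $|d|=1$, and from the three-point function, by counting pairs of neighbors, when $|d|\ge2$. It is trivial for $y\ge N/4$.

We couple the two systems by a common noise, as in Ref.~\cite{BEYY}. Fix $m$, and let the levels with $|j|\le m$ have the same $B_j$ in both systems, with initial positions which differ by $o(1)$ in probability. Let $r_j$ be the drift of $X_j$ minus $\theta\sum_{|l|\le m,\,l\ne j}(X_j-X_l)^{-1}$, and define $r'_j$ likewise. The partial fraction expansion of the cotangent gives
\begin{equation}
\label{ext}
r_j-r_0=\theta\sum_{|l|>m}\left(\frac1{X_j-X_l}-\frac1{X_0-X_l}\right).
\end{equation}
The same holds for $X'$, with an additional term $-\alpha(X'_j-X'_0)$ which vanishes as $N\to\infty$. The differences $d_j(t)=X_j(t)-X'_j(t)-\int_0^t(r_0-r'_0)\,dt'$ satisfy
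\[
\dot d_j=\theta\sum_{|l|\le m,\ l\ne j}\frac{d_l-d_j}{(X_j-X_l)(X'_j-X'_l)}+(r_j-r_0)-(r'_j-r'_0).
\]
The coefficients in the sum are positive and symmetric, so that term does not increase $\sum_j|d_j|$. Hence
\begin{equation}
\label{l1}
\frac1m\sum_{|j|\le m}|d_j(t)|\le o(1)+\int_0^t\frac1m\sum_{|j|\le m}\big|(r_j-r_0)-(r'_j-r'_0)\big|\,dt' .
\end{equation}

Let $N\to\infty$ and then $m\to\infty$. By Eqs.~(\ref{rigid}) and (\ref{LZ}), with probability tending to one both blocks have length at most $3m$ and stay in $[-2N^{3/4},2N^{3/4}]$ throughout $[0,t]$. On this event, the $l$th term of Eq.~(\ref{ext}) has modulus at most $(3m)^{1/2}\min(|X_l-X_j|,|X_l-X_0|)^{-3/2}$. By Eq.~(\ref{close}), its $L^{5/4}$ norm is at most $Cm^{1/2}\min(|l-j|,|l|)^{-3/2}$. The terms with $|l-j|\le\delta m$ or $|l|\ge m/\delta$ therefore contribute $O(\sqrt\delta)$ to the mean of the integral in Eq.~(\ref{l1}). The remaining terms, multiplied by $m$, are uniformly integrable. By Eq.~(\ref{rigid}), in both systems they approach in probability their values at $X_l=l$. So the right-hand side of Eq.~(\ref{l1}) tends to zero in probability.

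The displacements of both block means tend to zero by Eq.~(\ref{subg}), and hence so does $\int_0^t(r_0-r_0')\,dt'$. For a uniformly chosen $|j|\le m$, the difference between $X_{j+q}(t)-X_j(0)$ and $X'_{j+q}(t)-X'_j(0)$ thus tends to zero in probability. Shifting the label by $j$ does not change the law of the first variable, and changes that of the second by $o(1)$. This proves the convergence in law. By Eq.~(\ref{subg}), the mean square shift also converges. By reversibility, its time derivative is completely monotone, so it converges together with all its derivatives for $t>0$. This gives the statement about $c(x)$ and proves the proposition.

We close with the limits of the method. It gives the joint statistics at two values of the parameter, because Eq.~(\ref{W}) supplies only the matrix elements of $e^{ikX_0}$ between the ground state and an excited state. Three or more values would require matrix elements between two excited states. We have also not addressed universality beyond the models of Eq.~(\ref{sde}) and Proposition~\ref{P}, or the finite-rank perturbations considered in Ref.~\cite{SS}.

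\end{document}
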